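\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{problem}{Problem}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Nb}{\mathcal{N}}

\title{The Communication Cost of Designing Fixed-Order\\ Distributed Observers for LTI Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Before a sensor network can run a distributed observer, its nodes must learn enough about one another to choose their gains. We determine how many bits this takes for a discrete-time linear time-invariant (LTI) plant. The state matrix and the graph are public, the measurement matrices are private, and the observer must be LTI, internally stable and of fixed order. To leading order the cost is $d\log_2\kappa$. Here $\kappa$ is a condition number for joint detectability, and $d=\sum_\lambda\lfloor g_\lambda^2/4\rfloor$, where $g_\lambda$ is the geometric multiplicity and $\lambda$ ranges over the eigenvalues whose modulus exceeds the required convergence rate. On any directed graph whose source components detect the plant, $(d+o(1))\log_2\kappa$ bits per node suffice to design an observer without state augmentation. Conversely, on a strongly connected graph, every measurable, error-free protocol that handles all jointly detectable sensors sends $d\log_2\kappa-O(1)$ bits across any given cut in the worst case. If only condition numbers up to a known $\kappa$ must be handled, one sixth of the leading term is still necessary at fixed order, whereas an order polynomial in $\kappa$ removes the need for design messages. For fixed-order LTI observers, this settles a question of Mitra and Sundaram.
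\end{abstract}

\section{Introduction}
Consider the plant
\begin{equation}\label{plant}
x[k+1]=Ax[k],\qquad x[k]\in\R^n,
\end{equation}
observed by $N$ sensors, of which the $i$-th measures $y_i[k]=C_ix[k]$. The sensors are the nodes of a directed graph, and each of them wants to reconstruct the whole state. This is possible exactly when the plant is detectable from every source component of the graph \cite{PM}. Mitra and Sundaram \cite{MS} call this Condition 1, and they showed that it then suffices for each node to store and transmit a single estimate of $x$.

Their observer has a design phase, in which the gains are computed from a decomposition involving all the matrices $C_i$. Under a stronger Condition 2, where each unstable eigenvalue is detected by a single node of each source component, they reduced this phase to the construction of spanning trees. They asked whether a design phase of similarly low complexity exists under Condition 1. The question matters because a network whose gains require all sensor models to be pooled is distributed only at run-time.

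Our \textbf{objective} is to determine how much the nodes must tell each other about their sensors before a fixed-order LTI observer can start.

Section \ref{sec:model} formulates the problem, reviews earlier work and lists the results. Section \ref{sec:prelim} introduces the two quantities that govern the answer, and Section \ref{sec:illus} explains the obstruction in dimension two. Section \ref{sec:upper} gives a design protocol and Section \ref{sec:lower} a matching lower bound. Section \ref{sec:known} treats a known condition number and observers of large order. An example and conclusions follow in Sections \ref{sec:ex} and \ref{sec:conc}.

\section{System Model}\label{sec:model}
\subsection{Notation}
The graph is $\G=(\mathcal V,\mathcal E)$ with $\mathcal V=\{1,\dots,N\}$. The set $\Nb_i$ consists of $i$ and its in-neighbors. A \emph{source component} is a strongly connected component that no edge enters. A \emph{cut} is a partition of $\mathcal V$ into two nonempty sides. Vectors carry the Euclidean norm and matrices the operator norm. We write $\preceq$ for the semidefinite order and $\|e\|_\Omega^2=e^*\Omega e$. A function of $(X,Y)$ has \emph{rank at most $r$} if it is a sum of $r$ products $f(X)\tilde f(Y)$ of complex Borel functions.

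\subsection{Problem Formulation}
Fix a rate $\rho\in(0,1]$. We consider observers of the form
\begin{equation}\label{general}
\xi_i[k+1]=\sum_{l\in\Nb_i}F_{il}\,\xi_l[k]+L_iy_i[k],\qquad
\hat x_i[k]=H_i\xi_i[k]+D_iy_i[k].
\end{equation}
The dimensions of the $\xi_i$ are fixed in advance, and their sum $\nu$ is the \emph{order}. Augmented states are allowed, and any linear message can be appended to the state of its sender. As in \cite{MS}, run-time messages are exact real vectors.

\begin{definition}[Distributed observer of rate $\rho$]
The system \eqref{general} has rate $\rho$ if $F=[F_{il}]$ has spectral radius less than $\rho$ and $\hat x_i[k]-x[k]=o(\rho^k)$ for all $i$ and all initial conditions.
\end{definition}

For $\rho=1$ this is an internally stable distributed observer in the usual sense. The data $A,\G,\rho$ are known to all nodes, while $C_i$ is known only to node $i$. We call $(C_1,\dots,C_N)$ an \emph{instance}.

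\begin{definition}[Design protocol]
In a design protocol the nodes send bits along the edges of $\G$, after which node $i$ outputs $F_{il},L_i,H_i,D_i$. Every bit and output of node $i$ is a Borel function of $C_i$ and of the bits it has received. The protocol \emph{succeeds} on an instance if it halts and the resulting observer has rate $\rho$.
\end{definition}

We use the standard convention that timing and silence carry no free information \cite{Yao,KN}. That is, the bits that have crossed a cut determine which edge of the cut is used next, or that none will be. The complete sequence of these bits is the \emph{transcript} of the cut. Transcripts are then prefix-free. The inputs of the two sides that produce a given transcript form a product $\mathcal R_1\times\mathcal R_2$, on which the outputs of each side depend only on its own inputs.

\begin{problem}
Determine the number of bits that a successful design protocol must send.
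\end{problem}

\subsection{Related Work}
The observers of \cite{PM,WM,Han}, and the general observer of \cite{MS}, are designed from global data. So are the fixed gains in \cite{Rego} and the coupling gains in the recent Jordan-form scheme \cite{Fat}. The closest constructive results are the multi-hop decomposition of del Nozal et al.\ \cite{Noz}, in which nodes exchange subspaces during design, and the filter of Battistelli and Chisci \cite{BC}, in which they exchange information matrices at every step. Both transmit exact real matrices. In continuous time, adaptive coupling gains permit a completely decentralized design \cite{Kim}, but the observer is then no longer LTI. We know of no earlier determination of the number of design bits.

Data-rate theorems \cite{TM} count bits about the \emph{state}, whereas we count bits about the \emph{model}. The effect of limited model information on control cost was studied in \cite{LD}. Quadratic communication bounds are known for testing singularity and for solving linear systems \cite{CS,VWW}, and quantized preconditioners appear in \cite{ADA}. Those lower bounds do not apply here, since no node has to learn an inverse or decide detectability. The run-time loop may perform the inversion implicitly, and for eigenvalues of modulus exactly $\rho$ it does so with no design messages at all.

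Several ingredients are borrowed. Estimating the locally detectable part of the state from local measurements alone is the principle of \cite{MS}. Matrix-weighted averaging comes from covariance intersection \cite{JU,BC}, and projected averaging from \cite{MLM}. The use of a normalized basis and B\'ezout's theorem in Lemma \ref{lem:hess} is modeled on Gressman's nonconcentration inequalities \cite{Gr}. The Jacobian identities for $\det(I-XY)$ are classical \cite{Hua}.

\subsection{Summary of Contributions}
With $d$ and $\kappa$ as defined in Section \ref{sec:prelim}, we prove the following.
\begin{itemize}
\item[(i)] Under Condition 1, $(d+o(1))\log_2\kappa$ bits per node suffice, without prior knowledge of $\kappa$. Each node of the resulting observer stores and transmits only its estimate (Theorem \ref{thm:upper}).
\item[(ii)] On a strongly connected graph and at any fixed order, a protocol that succeeds under Condition 1 needs $d\log_2\kappa-O(1)$ bits across each cut in the worst case (Theorem \ref{thm:lower}). On bidirectional trees the two bounds match on every link.
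\item[(iii)] On a strongly connected graph with $\kappa$ known in advance, at least one sixth of this leading term remains necessary at fixed order (Theorem \ref{thm:known}). No bits are needed if the order may be polynomial in $\kappa$ (Proposition \ref{prop:aug}).
\end{itemize}
The lower bounds do not cover adaptive gains or protocols that are allowed to err.

\section{Preliminaries}\label{sec:prelim}
For an eigenvalue $\lambda$ of $A$, let
\[
E_\lambda=\ker(A-\lambda I),\qquad g_\lambda=\dim E_\lambda,\qquad Z_{i\lambda}=E_\lambda\cap\ker C_i .
\]
Let $P_{i\lambda}$ be the orthogonal projector of $E_\lambda$ with kernel $Z_{i\lambda}$. Put $\F_\lambda=\R$, $\beta_\lambda=1$ for real $\lambda$, and $\F_\lambda=\C$, $\beta_\lambda=2$ otherwise. All objects attached to a real $\lambda$ are chosen real, and those attached to $\bar\lambda$ are the conjugates of those attached to $\lambda$. We drop the index $\lambda$ when it is fixed. For $\rho=1$, the next two conditions are those of \cite{MS}.

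\begin{condition}
For every source component $\mathcal V_s$ and every eigenvalue with $|\lambda|\ge\rho$, we have $\bigcap_{i\in\mathcal V_s}Z_{i\lambda}=\{0\}$.
\end{condition}

\begin{condition}
For every source component $\mathcal V_s$ and every eigenvalue with $|\lambda|\ge\rho$, some $i\in\mathcal V_s$ has $Z_{i\lambda}=\{0\}$.
\end{condition}

Let $\Lambda$ be the set of eigenvalues with $|\lambda|>\rho$, and define
\[
d=\sum_{\lambda\in\Lambda}\lfloor g_\lambda^2/4\rfloor .
\]

\begin{definition}[Condition number]
An instance that satisfies Condition 1 has condition number at most $\kappa\ge1$ if $\sum_{i\in\mathcal V_s}P_{i\lambda}\succeq\kappa^{-2}I$ for every source component $\mathcal V_s$ and every $\lambda\in\Lambda$.
\end{definition}

Condition 1 makes the condition number finite, and Condition 2 makes it equal to one. It is unchanged when a sensor rescales or invertibly recombines its outputs.

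\section{Illustrative Example}\label{sec:illus}
Let $A=2I_2$ and $\rho=1$, and let two nodes measure $y_1=x_1-ux_2$ and $y_2=x_1-wx_2$, where $u,w\in[0,1]$. The condition number is of order $1/|u-w|$.

Along the trajectory $x[k]=2^k(u,1)^T$, node 1 measures zero and node 2 measures $2^k(u-w)$. The transfer function from $y_2$ to the estimate of $x_2$ at node 1 must therefore equal $1/(u-w)$ at $z=2$. By Cramer's rule it is a ratio of determinants. Stability confines the denominator $\det(I-F/2)$ between two positive constants. Once the transcript is fixed, every row of the numerator depends on $u$ alone or on $w$ alone, so the numerator has bounded rank.

Now take many pairs $(u_s,u_s+\varepsilon)$ that are far apart compared with $\varepsilon$. The matrix with entries $1/(u_s-u_t-\varepsilon)$ is nearly diagonal, so its rank is large even after its entries are changed by bounded factors. One transcript can thus serve only a bounded number of these pairs, and about $\log_2(1/\varepsilon)$ bits are needed. In higher dimensions, a volume will replace this count.

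\section{A Design Protocol for Systems and Graphs Satisfying Condition 1}\label{sec:upper}
\subsection{Observer Design}
Node $i$ will run
\begin{equation}\label{obs}
\hat x_i[k+1]=A\Big(\hat x_i[k]+\sum_{l\in\Nb_i}K_{il}(\hat x_l[k]-\hat x_i[k])\Big)+L_i(y_i[k]-C_i\hat x_i[k]).
\end{equation}
We first show that the nodes need to coordinate only on the eigenspaces, whatever the Jordan structure of $A$.

Fix $\lambda$ with $|\lambda|\ge\rho$. \emph{Weights} for $\lambda$ are operators $\Omega_{il}\succeq0$ on $E_\lambda$, for $l\in\Nb_i$, such that $S_i=\sum_l\Omega_{il}\succ0$. They are \emph{admissible} if, for every $\zeta\in\C$ with $|\zeta|\ge\rho/|\lambda|$, the only complex vectors $e_i\in Z_i$ that satisfy
\begin{equation}\label{pyth}
|\zeta|^2\|e_i\|_{S_i}^2+\sum_{l\in\Nb_i}\|\zeta e_i-e_l\|_{\Omega_{il}}^2=\sum_{l\in\Nb_i}\|e_l\|_{\Omega_{il}}^2\qquad\text{for all } i
\end{equation}
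are $e_1=\dots=e_N=0$.

\begin{proposition}\label{prop:lift}
Suppose admissible weights are given for every eigenvalue with $|\lambda|\ge\rho$. Then node $i$ can compute real gains $K_{il},L_i$ from $A$, $C_i$ and its own weights, such that \eqref{obs} has rate $\rho$.
\end{proposition}

\begin{proof}
Let $U_i$ be the part of the unobservable subspace of $(A,C_i)$ that belongs to the eigenvalues of modulus at least $\rho$. By pole placement, choose $L_i$ so that the map induced by $A-L_iC_i$ on $\R^n/U_i$ has spectral radius less than $\rho$.

Set $K_{il}=0$ on the generalized eigenspaces with $|\lambda|<\rho$. For $|\lambda|\ge\rho$ and $j\ge1$, put
\[
T=A-\lambda I,\qquad \mathcal K_j=\ker T^j,\qquad Z_i^j=T^{j-1}(U_i\cap\mathcal K_j)\subseteq Z_i .
\]
Let $J_i^j:Z_i^j\to U_i\cap\mathcal K_j$ be a right inverse of $T^{j-1}$. If the columns of $B$ form a basis of $Z_i^j$, set $W_{il}^j=B(B^*S_iB)^{-1}B^*\Omega_{il}$. Then $\sum_lW_{il}^je_l$ minimizes $\sum_l\|z-e_l\|^2_{\Omega_{il}}$ over $z\in Z_i^j$, and $\sum_lW^j_{il}$ is the identity on $Z_i^j$. On a complement of $\mathcal K_{j-1}$ in $\mathcal K_j$, define $K_{il}=J_i^jW_{il}^jT^{j-1}$. It follows that
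\begin{equation}\label{graded}
K_{il}\mathcal K_j\subseteq U_i\cap\mathcal K_j,\qquad T^{j-1}K_{il}=W_{il}^jT^{j-1}\ \text{ on }\mathcal K_j .
\end{equation}

The errors $\hat x_i-x$ evolve under the state matrix $F$ of \eqref{obs}, which is
\[
(Fe)_i=(A-L_iC_i)e_i+A\sum_lK_{il}(e_l-e_i).
\]
The subspace $\bigoplus_iU_i$ is invariant. The induced map on the quotient is block diagonal, with spectral radius less than $\rho$. The restriction to $\bigoplus_iU_i$ splits over the generalized eigenspaces of $A$.

Suppose the part belonging to $\lambda$ has an eigenvector $(e_i')$ whose eigenvalue satisfies $|\mu|\ge\rho$. Take the least $j$ with all $e_i'\in\mathcal K_j$, and set $e_i=T^{j-1}e_i'\in Z_i^j$. These vectors are not all zero. Applying $T^{j-1}$ and using \eqref{graded} gives $\mu e_i=\lambda\sum_lW_{il}^je_l$. Thus $\zeta e_i$, with $\zeta=\mu/\lambda$, is the least-squares minimizer above. Pythagoras' theorem yields \eqref{pyth}, contradicting admissibility.
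\end{proof}

\subsection{Choice of the Weights}
Eigenvalues on the circle of radius $\rho$ cost nothing.

\begin{lemma}\label{lem:marg}
Under Condition 1, if $|\lambda|=\rho$ then the weights $\Omega_{il}=I$ are admissible.
\end{lemma}
\begin{proof}
Take a nonzero solution of \eqref{pyth} and a node $i$ that maximizes $\|e_i\|$. Since $|\zeta|\ge1$, we must have $e_l=\zeta e_i$ for all $l\in\Nb_i$. The case $l=i$ gives $\zeta=1$. By repetition, $e_l=e_i$ for every node $l$ with a path to $i$. These nodes include a source component, so $e_i=0$ by Condition 1, a contradiction.
\end{proof}

Now let $\lambda\in\Lambda$ and $\tau=\rho^2/(4N|\lambda|^2)$. Span the nodes outside the source components by a forest rooted in those components. Each such node puts weight $I$ on its parent and zero elsewhere, so by \eqref{pyth} its vector $e_i$ vanishes when its parent's does. A source component with a single node $i$ has $Z_i=\{0\}$, and there we set $\Omega_{ii}=I$.

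In any other source component, fix a root $o$, a spanning in-tree directed toward $o$, and a spanning out-tree directed away from $o$. Let $\mathrm{ch}(i)$ be the set of children of $i$ in the in-tree. Let $\pi(i)$ and $h(i)$ be the parent and the depth of $i$ in the out-tree. A \emph{stage} with parameter $\omega\in(0,1]$ proceeds from the leaves of the in-tree to the root.
\begin{itemize}
\item Node $i$ receives a matrix $M_l$ from each $l\in\mathrm{ch}(i)$. It sets $\Omega_{il}=M_l$ for these nodes and $\Omega_{il}=0$ otherwise. If $i\ne o$, it adds $\tau^{h(i)}\omega I$ to $\Omega_{i\pi(i)}$. It then forms $G_i=P_i+S_i$.
\item If $i\neq o$, it sends to its in-tree parent a finite description of a matrix $M_i$ with
\begin{equation}\label{quant}
\tfrac14\tau G_i\preceq M_i\preceq\tau G_i .
\end{equation}
\item The root \emph{accepts} if $G_o\succeq\omega I$. One bit announces its decision along the out-tree.
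\end{itemize}

\begin{lemma}\label{lem:stage}
If the root accepts, every solution of \eqref{pyth} vanishes on its component. If the condition number is at most $\kappa$ and $\omega\le(\tau/4)^N\kappa^{-2}$, the root accepts.
\end{lemma}
\begin{proof}
After acceptance, $G_l\succeq\tau^{h(l)}\omega I$ at every node $l$ of the component. Together with \eqref{quant}, this gives
\begin{equation}\label{edge}
\Omega_{il}\preceq2\tau G_l .
\end{equation}
Since $P_le_l=0$, equation \eqref{pyth} implies
\[
\|e_i\|_{S_i}^2\le\frac{|\lambda|^2}{\rho^2}\,2\tau N\max_l\|e_l\|_{S_l}^2=\tfrac12\max_l\|e_l\|_{S_l}^2 ,
\]
with the maximum over the component. This proves the first claim. For the second, induction along the in-tree gives $G_o\succeq(\tau/4)^N\sum_jP_j$, with the sum over the component.
\end{proof}

\subsection{Analysis of the Design Protocol}
Only multiplicative accuracy is required in \eqref{quant}. The next lemma, proved in Appendix \ref{app:net}, gives its price.

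\begin{lemma}\label{lem:net}
For $R\ge2$ there is a list of at most $c_g(\log_2R)^gR^{\beta\lfloor g^2/4\rfloor}$ positive definite matrices in $\F^{g\times g}$ with the following property. Whenever $R^{-2}I\preceq G\preceq I$, some $M$ in the list satisfies $G/4\preceq M\preceq G$. The constant $c_g$ depends only on $g$.
\end{lemma}

\begin{theorem}\label{thm:upper}
For every $A$, $\rho$ and directed graph $\G$, there is a design protocol that succeeds on all instances satisfying Condition 1 and outputs an observer of the form \eqref{obs}. On an instance with condition number at most $\kappa$, each node sends at most
\[
d\log_2\kappa+O\big(\sqrt\ell\,\log\ell\big)\quad\text{bits},\qquad \ell=2+\log_2\kappa .
\]
The implied constant depends only on $A,\rho,\G$, and the protocol does not know $\kappa$.
\end{theorem}

\begin{proof}
Treat each source component and each $\lambda\in\Lambda$ with $\operatorname{Im}\lambda\ge0$ separately. Run stages $t=1,2,\dots$ with $\omega_t=4^{-t^2}$ until the root accepts. By Lemma \ref{lem:stage}, this happens at a stage $t_*\le\sqrt{\log_2\kappa}+O(1)$. Lemmas \ref{lem:marg} and \ref{lem:stage} and Proposition \ref{prop:lift} show that the final weights give an observer of rate $\rho$.

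Each matrix is encoded relative to the one sent in the previous stage. For $i\ne o$, let $\Sigma_i$ be the sum of the $P_j$ over the subtree of $i$ in the in-tree. Induction along that tree gives
\[
\tfrac12(\tau/4)^N(\Sigma_i+\omega_tI)\preceq G_i\preceq\Sigma_i+N\omega_tI .
\]
Hence both $\tau G_i$ and the stage-$t$ message $M_i^{(t)}$ lie between $c^{-1}(\Sigma_i+\omega_tI)$ and $c(\Sigma_i+\omega_tI)$, for a public constant $c=c(N,\tau)\ge N+1$. The same holds for $M_i^{(0)}=I$ and $\omega_0=1$. As $\omega_t/\omega_{t-1}=4^{1-2t}$, at stage $t$ we have
\[
c^{-2}4^{1-2t}M_i^{(t-1)}\preceq\tau G_i\preceq c^2M_i^{(t-1)} .
\]
Sender and receiver both know $M_i^{(t-1)}$. After the congruence that takes $c^2M_i^{(t-1)}$ to $I$, Lemma \ref{lem:net} applies with $R=c^22^{2t-1}$. Thus \eqref{quant} can be met with a message of public length $\beta\lfloor g^2/4\rfloor(2t-1)+O(\log(t+1))$. All stages together cost $\beta\lfloor g^2/4\rfloor t_*^2+O(t_*\log(t_*+1))$ bits, including the announcements. Summing over $\lambda$ proves the bound.
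\end{proof}

Under Condition 2 the cost is bounded independently of the sensors, in agreement with \cite{MS}.

\section{A Matching Lower Bound}\label{sec:lower}
Let $\G$ be strongly connected and $d>0$. Fix a cut, a node $a$ on its first side and a node $b$ on its second side.

\subsection{A Family of Instances}
Let $\Lambda_2=\{\lambda\in\Lambda:g_\lambda\ge2\}$. For $\lambda\in\Lambda_2$, put $p=\lfloor g/2\rfloor$ and $q=g-p$, so that $pq=\lfloor g^2/4\rfloor$. Choose an orthonormal basis $[V_1\ V_2]$ of $E_\lambda$, with $p$ and $q$ columns, and write $(u,v)$ for $V_1u+V_2v$. For $X_\lambda\in\F^{p\times q}$ and $Y_\lambda\in\F^{q\times p}$, prescribe
\[
Z_{a\lambda}=\{(X_\lambda v,v)\},\qquad Z_{b\lambda}=\{(u,Y_\lambda u)\}.
\]
Let $C_a$ and $C_b$ be the orthogonal projectors whose kernels are $\bigoplus_{\Lambda_2}Z_{a\lambda}$ and $\bigoplus_{\Lambda_2}Z_{b\lambda}$. They are real by our convention on conjugates, and each of them detects every eigenvalue outside $\Lambda_2$. All other nodes have $C_i=0$.

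The tuples $X=(X_\lambda)$ and $Y=(Y_\lambda)$ each range over $\R^d$. Define
\[
\delta_\lambda=\det(I-X_\lambda Y_\lambda),\qquad \Delta(X,Y)=\prod_{\lambda\in\Lambda_2}\delta_\lambda^{g_\lambda}.
\]
Then $\Delta$ is a real polynomial, and Condition 1 holds exactly when $\Delta\ne0$.

\begin{lemma}\label{lem:cond}
Let $0<\varepsilon\le1$. If $\|X_\lambda\|,\|Y_\lambda\|\le2$ and $\sigma_{\min}(I-X_\lambda Y_\lambda)\ge\varepsilon$ for all $\lambda\in\Lambda_2$, the condition number is at most $14/\varepsilon$.
\end{lemma}
\begin{proof}
Fix $\lambda$ and $z=(u,v)$, and let $s^2=\|u-Xv\|^2+\|v-Yu\|^2$. From $(I-XY)u=(u-Xv)+X(v-Yu)$ we get $\|u\|\le\sqrt5\,s/\varepsilon$. Also $\|v\|\le s+2\|u\|$, so $\|z\|^2\le35s^2/\varepsilon^2$. The maps $z\mapsto u-Xv$ and $z\mapsto v-Yu$ have norm at most $\sqrt5$ and vanish on $Z_a$ and $Z_b$ respectively. Hence $z^*(P_a+P_b)z\ge s^2/5\ge\varepsilon^2\|z\|^2/175$.
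\end{proof}

\subsection{The Instances Served by One Transcript}
\begin{lemma}\label{lem:det}
Let $\mathcal R_1\times\mathcal R_2$ be the set of pairs $(X,Y)$ with a given transcript, and suppose the protocol succeeds on at least one of them. For each $\lambda\in\Lambda_2$ there is a function $\varphi_\lambda$ of rank at most $4^\nu$ on $\mathcal R_1\times\mathcal R_2$ such that, wherever the protocol succeeds,
\begin{equation}\label{pin}
(1-\rho/|\lambda|)^\nu\le|\varphi_\lambda\delta_\lambda|\le(1+\rho/|\lambda|)^\nu .
\end{equation}
\end{lemma}

\begin{proof}
Let $H$ be the $q\times\nu$ matrix equal to $V_2^*H_a$ in the columns of node $a$ and zero elsewhere. Let $B$ be the $\nu\times q$ matrix equal to $L_bC_bV_2$ in the rows of node $b$ and zero elsewhere. Set
\[
\varphi_\lambda=\det\begin{bmatrix}I-F/\lambda&-B/\lambda\\ H&0\end{bmatrix}.
\]
On $\mathcal R_1\times\mathcal R_2$, the rows of the nodes on the second side depend only on $Y$, and the remaining rows depend only on $X$. Laplace expansion along these two groups shows that $\varphi_\lambda$ has rank at most $2^{\nu+q}$.

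Suppose the protocol succeeds at $(X,Y)$. Consider the trajectory $x[k]=\lambda^k(X_\lambda v,v)$, which may be complex by linearity. Then $y_a=0$. Since $C_b(V_1+V_2Y_\lambda)=0$, we have $y_b[k]=\lambda^kC_bV_2(I-Y_\lambda X_\lambda)v$. Thus
\[
\xi[k]=\lambda^k(\lambda I-F)^{-1}B(I-Y_\lambda X_\lambda)v
\]
solves \eqref{general}. The error at node $a$ is a constant vector times $\lambda^k$. It is also $o(\rho^k)$, so it is zero. Therefore
\[
H(\lambda I-F)^{-1}B\,(I-Y_\lambda X_\lambda)=I_q .
\]
In particular $q\le\nu$, and taking a Schur complement gives $\varphi_\lambda\delta_\lambda=\det(I-F/\lambda)$. Every eigenvalue of $F$ has modulus less than $\rho$, which proves \eqref{pin}.
\end{proof}

So on the instances of one transcript, $1/|\Delta|$ is within constant factors of the modulus of a function of bounded rank. The next proposition, proved in Appendix \ref{app:vol}, shows that such a set of instances is small.

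\begin{proposition}\label{prop:vol}
Let $\mathcal R_1,\mathcal R_2\subseteq\R^d$ be Borel sets, and let $\psi$ have rank at most $r$ on $\mathcal R_1\times\mathcal R_2$. Suppose that $c^{-1}\le|\psi\Delta|\le c$ at all points of this product where $\Delta\neq0$. Then
\[
\iint_{\mathcal R_1\times\mathcal R_2}\frac{dX\,dY}{|\Delta(X,Y)|}\le C ,
\]
where $C$ depends only on $\Delta$, $r$ and $c$.
\end{proposition}

\subsection{Analysis of Arbitrary Protocols}
\begin{theorem}\label{thm:lower}
Let $\G$ be strongly connected, and fix a cut. Suppose a design protocol of order $\nu$ succeeds on all instances satisfying Condition 1. Then for every $\kappa\ge1$, some instance with condition number at most $\kappa$ makes it send at least
\[
d\log_2\kappa-C(A,\rho,\nu)
\]
bits across the cut.
\end{theorem}

\begin{proof}
We may assume that $d>0$ and $\varepsilon=14/\kappa\le1/12$. Let $\mu$ be the measure $|\Delta|^{-1}dX\,dY$. By Lemma \ref{lem:det}, Proposition \ref{prop:vol} applies to the transcript of any instance with $\Delta\ne0$, with $\psi=\prod_{\Lambda_2}\varphi_\lambda^{g_\lambda}$ and $r=4^{\nu n}$. Each such transcript therefore covers $\mu$-measure at most $C_1(A,\rho,\nu)$.

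We now construct a set of instances with large measure. For each $\lambda\in\Lambda_2$ with $\operatorname{Im}\lambda\ge0$, split $X_\lambda=[X_1\ X_2]$ and $Y_\lambda=\left[\begin{smallmatrix}Y_1\\Y_2\end{smallmatrix}\right]$, where $X_1,Y_1$ are $p\times p$. Put $\Xi=I-X_\lambda Y_\lambda$ and require
\[
\|X_1-I\|,\ \|X_2\|,\ \|Y_2\|\le\tfrac14,\qquad \|\Xi-2\varepsilon I\|\le\varepsilon .
\]
Then $Y_1=X_1^{-1}(I-\Xi-X_2Y_2)$ has norm at most $7/4$. Thus $\|X_\lambda\|,\|Y_\lambda\|\le2$ and $\sigma_{\min}(\Xi)\ge\varepsilon$. By Lemma \ref{lem:cond}, the condition number is at most $\kappa$.

The change of variable from $Y_1$ to $\Xi$ has Jacobian bounded above and below. The set described for $\lambda$ therefore has Lebesgue measure of order $\varepsilon^{\beta p^2}$. On it, $\varepsilon^p\le|\delta_\lambda|\le(3\varepsilon)^p$, and the density contributed by $\lambda$ and its conjugate is $|\delta_\lambda|^{-\beta g}$. Its mass is thus of order $\varepsilon^{\beta p^2-\beta pg}=\varepsilon^{-\beta pq}$. The product of these sets has finite $\mu$-measure at least $c_1\kappa^d$, with $c_1=c_1(A,\rho)>0$.

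Draw an instance from the normalized restriction of $\mu$ to this product. Every transcript has probability at most $C_1/(c_1\kappa^d)$. Transcripts are prefix-free, so their mean length is at least their entropy, which is at least $d\log_2\kappa-\log_2(C_1/c_1)$.
\end{proof}

Every link of a tree is the only link across some cut. Theorems \ref{thm:upper} and \ref{thm:lower} therefore give the following.

\begin{corollary}
Let $\G$ be a tree with bidirectional links, and let each node have a fixed number of states, at least $n$. Consider protocols that succeed on all instances satisfying Condition 1. On each link, their least worst-case traffic over condition numbers at most $\kappa$ is $(d+o(1))\log_2\kappa$ bits. One protocol attains this on all links at once.
\end{corollary}

In particular, at fixed order, a bounded number of design bits suffices under Condition 1 on such a tree if and only if $d=0$.

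\section{Extension to Known Condition Numbers and Large Observers}\label{sec:known}
\subsection{A Known Condition Number}
The proof of Theorem \ref{thm:lower} uses the success of the protocol on instances that are worse conditioned than those on which its cost is measured. The next bound avoids this, and all its constants are explicit. Let
\[
\theta=\max_{\lambda\in\Lambda_2}\ 4\,\frac{|\lambda|+\rho}{|\lambda|-\rho}.
\]

\begin{theorem}\label{thm:known}
Let $\G$ be strongly connected, $d>0$ and $\kappa>14$, and fix a cut. Suppose a design protocol of order $\nu$ succeeds on all instances with condition number at most $\kappa$. Then on one of them it sends at least
\[
\frac d6\log_2\frac\kappa{14}-2n\nu\log_2\theta
\]
bits across the cut.
\end{theorem}

The proof is in Appendix \ref{app:known}.

\begin{remark}
Both lower bounds hold for the mean transcript length under a fixed distribution on instances. By fixing the random bits, they extend to the expected cost of randomized protocols that never output a failing design.
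\end{remark}

\subsection{Trading Design Bits for States}
By Theorem \ref{thm:known}, a design without messages needs order $\Omega(\log\kappa)$ when $d>0$. A large enough order does remove the messages, so the dependence on $\nu$ in that theorem cannot be dropped.

\begin{proposition}\label{prop:aug}
Fix $A$, $\rho$ and a strongly connected $\G$ with $N\ge2$. For each $\kappa$ there is a protocol of order at most $\kappa^{(N-1)d+o(1)}$, as $\kappa\to\infty$, that sends no bits and succeeds on all instances with condition number at most $\kappa$.
\end{proposition}

\begin{proof}
Consider a single stage for each $\lambda\in\Lambda$, with $\omega=(\tau/4)^N\kappa^{-2}$. For $i\ne o$ we have $\tau^{N+1}\omega I\preceq\tau G_i\preceq I$. By Lemma \ref{lem:net}, the tuple $\sigma$ of all messages lies in a public set of size at most $\kappa^{(N-1)d+o(1)}$.

Put $\chi_i(\sigma)=1$ if node $i$, on receiving its children's entries of $\sigma$, would send its own entries of $\sigma$. For the root, require acceptance instead. Otherwise put $\chi_i(\sigma)=0$. Each $\chi_i$ is computed locally. By induction along the in-tree and Lemma \ref{lem:stage}, exactly one $\sigma$ has $\chi_i(\sigma)=1$ for all $i$.

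For every $\sigma$, run a copy of \eqref{obs} with the weights given by $\sigma$ and with its right-hand side multiplied by $\chi_i(\sigma)$. Every copy has spectral radius less than $\rho$. Indeed, an eigenvector for an eigenvalue of modulus at least $\rho$ vanishes wherever $\chi_i=0$. The proofs of Proposition \ref{prop:lift} and Lemmas \ref{lem:marg} and \ref{lem:stage} then still apply, since they need \eqref{pyth} only where $e_i\ne0$ and \eqref{edge} only where $e_l\ne0$.

Finally, pass the root's estimate in each copy twice around a closed walk that visits all nodes. Each hop uses a new register, and multiplies by $A$ and by the indicator $\chi$ of the receiving node. Only the correct copy survives the first lap. Each node outputs the sum over $\sigma$ of its registers at one fixed position of the second lap. The registers add only zero eigenvalues, so the observer has rate $\rho$.
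\end{proof}

\section{Example}\label{sec:ex}
Suppose a strongly connected network with $N\ge2$ tracks $m$ targets that move at constant velocity in three dimensions, using arbitrary linear sensors. Then $A=I_{3m}\otimes\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$, whose only eigenvalue is $1$, with $g=3m$.

For $\rho=1$, Lemma \ref{lem:marg} gives a convergent observer with no design messages. For any prescribed $\rho<1$, however, $d=\lfloor9m^2/4\rfloor$. The worst-case cost of a fixed-order design is then of order $m^2\log\kappa$ for large $\kappa$.

Theorem \ref{thm:known} also quantifies what a cheap design gives up. Here $\theta\le8/(1-\rho)$. At fixed order, a protocol that sends $o(\log\kappa)$ bits can therefore guarantee rate $\rho$ for all condition numbers up to $\kappa$ only if $1-\rho\le\kappa^{-d/(12n\nu)+o(1)}$.

\section{Conclusions and Future Work}\label{sec:conc}
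We determined the leading term of the communication needed to design fixed-order LTI distributed observers by error-free protocols under Condition 1. In the worst case the nodes must convey $d$ real parameters to accuracy $1/\kappa$, which amounts to describing a half-dimensional subspace of each relevant eigenspace. That much also suffices, and it does so without state augmentation.

Several questions remain open. When $\kappa$ is known, we have located the leading constant only between $d/6$ and $d$. For $d>0$, the least order that permits a design without messages lies between logarithmic and polynomial in $\kappa$. We have also not determined what a small probability of error would save.

\begin{thebibliography}{99}\small
\bibitem{MS} A. Mitra and S. Sundaram. Distributed observers for LTI systems. \emph{IEEE Trans. Automat. Control}, 63(11), 2018. arXiv:1608.01429.
\bibitem{PM} S. Park and N. C. Martins. Design of distributed LTI observers for state omniscience. \emph{IEEE Trans. Automat. Control}, 62(2), 2017.
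\bibitem{WM} L. Wang and A. S. Morse. A distributed observer for a time-invariant linear system. \emph{IEEE Trans. Automat. Control}, 63(7), 2018.
\bibitem{Han} W. Han, H. L. Trentelman, Z. Wang and Y. Shen. Towards a minimal order distributed observer for linear systems. \emph{Systems Control Lett.}, 114, 2018.
\bibitem{Rego} F. F. C. Rego. Steady state distributed Kalman filter. arXiv:2603.20013, 2026.
\bibitem{Fat} G. Fattore, M. E. Valcher, R. Gao and G.-H. Yang. Distributed observer design for discrete-time LTI systems via Jordan canonical form. arXiv:2605.00210, 2026.
\bibitem{Noz} \'A. R. del Nozal, P. Mill\'an, L. Orihuela, A. Seuret and L. Zaccarian. Distributed estimation based on multi-hop subspace decomposition. \emph{Automatica}, 99, 2019.
\bibitem{BC} G. Battistelli and L. Chisci. Kullback--Leibler average, consensus on probability densities, and distributed state estimation with guaranteed stability. \emph{Automatica}, 50(3), 2014.
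\bibitem{Kim} T. Kim, C. Lee and H. Shim. Completely decentralized design of distributed observer for linear systems. \emph{IEEE Trans. Automat. Control}, 65(11), 2020.
\bibitem{TM} S. Tatikonda and S. Mitter. Control under communication constraints. \emph{IEEE Trans. Automat. Control}, 49(7), 2004.
\bibitem{LD} C. Langbort and J.-C. Delvenne. Distributed design methods for linear quadratic control and their limitations. \emph{IEEE Trans. Automat. Control}, 55(9), 2010.
\bibitem{Yao} A. C.-C. Yao. Some complexity questions related to distributive computing. In \emph{Proc. STOC}, 1979.
\bibitem{KN} E. Kushilevitz and N. Nisan. \emph{Communication Complexity}. Cambridge University Press, 1997.
\bibitem{CS} J. I. Chu and G. Schnitger. The communication complexity of several problems in matrix computation. \emph{J. Complexity}, 7, 1991.
\bibitem{VWW} S. S. Vempala, R. Wang and D. P. Woodruff. The communication complexity of optimization. In \emph{Proc. SODA}, 2020.
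\bibitem{ADA} F. Alimisis, P. Davies and D. Alistarh. Communication-efficient distributed optimization with quantized preconditioners. In \emph{Proc. ICML}, 2021.
\bibitem{JU} S. J. Julier and J. K. Uhlmann. A non-divergent estimation algorithm in the presence of unknown correlations. In \emph{Proc. American Control Conference}, 1997.
\bibitem{MLM} S. Mou, J. Liu and A. S. Morse. A distributed algorithm for solving a linear algebraic equation. \emph{IEEE Trans. Automat. Control}, 60(11), 2015.
\bibitem{Gr} P. T. Gressman. Geometric averaging operators and nonconcentration inequalities. \emph{Analysis \& PDE}, 15, 2022.
\bibitem{Hua} L. K. Hua. \emph{Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains}. American Mathematical Society, 1963.
\end{thebibliography}

\appendix
\section{Proof of Lemma \ref{lem:net}}\label{app:net}
On positive definite matrices, the metric
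\[
\operatorname{dist}(G,G')=\min\{\log t:\ G/t\preceq G'\preceq tG\}
\]
and the measure $(\det G)^{-\beta(g-1)/2-1}dG$ are invariant under congruence. Balls of equal radius therefore have equal measure.

In $\{R^{-2}I\preceq G\preceq I\}$, take a maximal set of points at pairwise distance greater than $\log2$. Dividing these points by two gives a list with the required approximation property. The balls of radius $\frac12\log2$ around the points are disjoint and lie in $\{\frac12R^{-2}I\preceq G\preceq2I\}$. It remains to bound the measure of this last set.

In terms of the eigenvalues $x_1\ge\dots\ge x_g$, Lebesgue measure has density proportional to $\prod_{i<j}(x_i-x_j)^\beta$ \cite{Hua}. With respect to $\prod_idx_i/x_i$, our measure thus has density proportional to
\[
\prod_{i<j}\Big(\frac{x_i-x_j}{\sqrt{x_ix_j}}\Big)^\beta
\le\prod_{i<j}\Big(\frac{x_i}{x_j}\Big)^{\beta/2}
=\prod_{i=1}^{g-1}\Big(\frac{x_i}{x_{i+1}}\Big)^{\beta i(g-i)/2}
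\le(2R)^{\beta\lfloor g^2/4\rfloor}.
\]
Integration contributes a factor of at most $(\log(4R^2))^g$. \qed

\section{Proof of Proposition \ref{prop:vol}}\label{app:vol}
We use two standard facts. By Auerbach's lemma, every finite-dimensional real or complex normed space has a basis of unit vectors whose coordinate functionals have norm one. By B\'ezout's theorem, under a polynomial map $\R^D\to\R^D$ of degree at most $k$, each point has at most $k^D$ preimages at which the Jacobian is nonzero. We write $\partial_x\partial_yh$ for the matrix of mixed second derivatives.

\begin{lemma}\label{lem:hess}
For every real polynomial $h$ on $\R^D\times\R^D$ there is a constant $C_h$ such that, if $|h|\le1$ on a product $\mathcal B_1\times\mathcal B_2$ of Borel sets, then
\[
\iint_{\mathcal B_1\times\mathcal B_2}|\det\partial_x\partial_yh|\,dx\,dy\le C_h .
\]
\end{lemma}

\begin{proof}
By monotone convergence, we may assume that both sets are bounded and have positive measure. The polynomials $h(\cdot,y)$ span a space of some finite dimension $s$, on which the supremum over $\mathcal B_1$ is a norm. Expand $h=\sum_{j\le s}f_j(x)\tilde f_j(y)$ in an Auerbach basis. Then $|f_j|\le1$ on $\mathcal B_1$ and $|\tilde f_j|\le1$ on $\mathcal B_2$. All these functions are polynomials of degree at most $k=\deg h$. The Cauchy--Binet formula gives
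\[
\det\partial_x\partial_yh=\sum_{|J|=D}\det\partial f_J(x)\,\det\partial\tilde f_J(y),
\]
where $f_J=(f_j)_{j\in J}$. The map $f_J$ sends $\mathcal B_1$ into $[-1,1]^D$. By the area formula and B\'ezout's theorem, $\int_{\mathcal B_1}|\det\partial f_J|\le(2k)^D$. The same bound holds for $\tilde f_J$, so we may take $C_h=\binom sD(2k)^{2D}$.
\end{proof}

\textbf{Step 1}: \textit{A differential identity.} For $\delta=\det(I-XY)$ with $X\in\F^{p\times q}$ and $Y\in\F^{q\times p}$, differentiating twice gives
\[
d_Xd_Y\log\delta=-\operatorname{tr}\big[(I-XY)^{-1}\,dX\,(I-YX)^{-1}\,dY\big].
\]
This bilinear form has determinant $\pm\delta^{-q}\delta^{-p}=\pm\delta^{-g}$. When $\F=\C$, its real part is a real bilinear form with determinant $\pm|\delta|^{-2g}$. The matrix $\partial_X\partial_Y\log|\Delta|$ is block diagonal, and its blocks are nonzero constant multiples of these forms. Hence, where $\Delta\neq0$,
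\[
\big|\det\partial_X\partial_Y\log|\Delta|\big|=c_0/|\Delta|
\]
for a constant $c_0>0$. Define the polynomial $h((s,X),(t,Y))=st\,\Delta(X,Y)$ on $\R^{d+1}\times\R^{d+1}$. For $s,t>0$, a Schur complement gives
\begin{equation}\label{MA}
|\det\partial_{(s,X)}\partial_{(t,Y)}h|=(st)^d|\Delta|^{d+1}\big|\det\partial_X\partial_Y\log|\Delta|\big|=c_0(st)^d|\Delta|^d .
\end{equation}

\textbf{Step 2}: \textit{Reduction to sets on which $|\psi|$ nearly factors.} The zero set of $\Delta$ is null, so it suffices to bound $\mathcal I=\iint|\psi|$. By monotone convergence, we may assume that $\mathcal R_1$, $\mathcal R_2$ and all factors in the expansion of $\psi$ are bounded. Then $\mathcal I$ is finite, and we may assume that it is positive.

Choose an Auerbach basis for the span of the $X$-factors in $L^1(\mathcal R_1)$. After removing a null set from $\mathcal R_1$, we have $\psi=\sum_jf_j(X)\tilde f_j(Y)$, with at most $r$ terms, $\int|f_j|=1$ and $|\tilde f_j(Y)|\le\int|\psi(X,Y)|\,dX$. Let $\alpha(X)$ and $\tilde\alpha(Y)$ be the Euclidean norms of the vectors $f(X)$ and $\tilde f(Y)$. Then
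\[
|\psi|\le\alpha\tilde\alpha,\qquad \iint\alpha\tilde\alpha\le r^2\mathcal I .
\]
With $\eta=1/(2r^2)$, the points where $|\psi|<\eta\alpha\tilde\alpha$ contribute at most $\mathcal I/2$ to $\mathcal I$.

Partition the unit sphere into Borel pieces of diameter at most $\eta/4$, their number bounded in terms of $r$. Partition $\{\alpha>0\}$ according to the piece containing $f/\alpha$, and $\{\tilde\alpha>0\}$ according to the piece containing $\tilde f/\tilde\alpha$. Call a product of two such parts a \emph{good cell} if it contains a point with $|\psi|\ge\eta\alpha\tilde\alpha$. Throughout a good cell, $|\psi|\ge\eta\alpha\tilde\alpha/2$. The good cells carry at least half of $\mathcal I$, so it suffices to bound the integral over one of them.

\textbf{Step 3}: \textit{The integral over a good cell.} Let $\mathcal C_1\times\mathcal C_2$ be a good cell. On it, $\alpha\tilde\alpha|\Delta|\le2c/\eta$ everywhere, and $\alpha\tilde\alpha|\Delta|\ge1/c$ where $\Delta\ne0$. Thus $|h|\le1$ on the product of
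\[
\{(s,X):X\in\mathcal C_1,\ 0<s<\eta\alpha(X)/(2c)\}\quad\text{and}\quad\{(t,Y):Y\in\mathcal C_2,\ 0<t<\tilde\alpha(Y)\}.
\]
Apply Lemma \ref{lem:hess}, and integrate \eqref{MA} in $s$ and $t$. This gives
\[
\iint_{\mathcal C_1\times\mathcal C_2}(\alpha\tilde\alpha)^{d+1}|\Delta|^d\le C'(\Delta,r,c).
\]
Almost everywhere, the integrand is at least $c^{-d-1}/|\Delta|\ge c^{-d-2}|\psi|$. This bounds the integral of $|\psi|$ over the cell and completes the proof. \qed

\section{Proof of Theorem \ref{thm:known}}\label{app:known}
We use the instances of Section \ref{sec:lower} with $\varepsilon=14/\kappa$. Below, $\lambda$ ranges over the elements of $\Lambda_2$ with $\operatorname{Im}\lambda\ge0$. For each of them, put $\gamma=\theta^{\nu/p}$ and
\[
m=\max\{1,p(p-1)/2\}\ \text{ if }\F=\R,\qquad m=p^2\ \text{ if }\F=\C .
\]
Since $q\le p+1$, we have $\beta pq/6\le m\le p^2$ in both cases.

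\textbf{Step 1}: \textit{A family for one eigenvalue.} We construct at least $(\gamma^2\varepsilon)^{-m}$ pairs $(X^s,Y^s)$ of matrices with norm at most $2$, such that $\sigma_{\min}(I-X^sY^t)\ge\varepsilon$ for all $s,t$, and
\begin{equation}\label{code}
\delta(X^s,Y^s)=\varepsilon^p,\qquad |\delta(X^s,Y^t)|>(\gamma\varepsilon)^p\quad\text{for } s\ne t .
\end{equation}
We specify the leading $p\times p$ blocks and set any other entries to zero.

If $\F=\R$ and $p=1$, let $Y^s$ range over a grid in $[\frac12,1]$ with spacing $(\gamma+2)\varepsilon$, and put $X^s=(1-\varepsilon)/Y^s$. For $s\ne t$ we have $|1-X^sY^t|\ge(\gamma+1)\varepsilon$. The grid has at least $1/(\gamma^2\varepsilon)$ points because $\gamma\ge4$.

Otherwise, let $z=1-\varepsilon$ and take $X^s=zQ_s^*$, $Y^s=Q_s$, with $Q_s$ in the orthogonal or unitary group. This group has real dimension $m$. Only the inequality in \eqref{code} needs to be arranged. The map $Q\mapsto Q'=(Q-zI)(I-zQ)^{-1}$ is a diffeomorphism of the group, and
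\[
Q'^{-1}dQ'=(1-z^2)\,T^*(Q^{-1}dQ)\,T,\qquad T=(I-zQ)^{-1}.
\]
On skew-adjoint matrices, congruence by $T$ has determinant of modulus $|\det T|^{2m/p}$, as one sees from the singular value decomposition. For Haar probability measure it follows that
\[
\int|\det(I-zQ)|^{-2m/p}\,dQ=(1-z^2)^{-m}\le\varepsilon^{-m}.
\]
By Markov's inequality, the set where $|\det(I-zQ)|\le(\gamma\varepsilon)^p$ has measure at most $(\gamma^2\varepsilon)^m$. This set is invariant under $Q\mapsto Q^*$. Choosing the $Q_s$ one at a time, each outside the translates of this set by the earlier ones, gives the required number of pairs.

\textbf{Step 2}: \textit{Counting transcripts.} Choose an index $s_\lambda$ for each $\lambda$, uniformly and independently, and give the corresponding $X$ to node $a$ and $Y$ to node $b$. By Lemma \ref{lem:cond}, the protocol succeeds on these instances. It also succeeds on every instance that takes its $X$ from one of them and its $Y$ from another.

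Suppose that $4^\nu+1$ of the instances share a transcript and have distinct indices $s_\lambda$ for some fixed $\lambda$. Form the square matrix of values of $\varphi_\lambda$ at all their $(X,Y)$ combinations. By \eqref{pin} and \eqref{code}, the ratio of the modulus of a diagonal entry to that of an off-diagonal entry exceeds
\[
\theta^\nu\Big(\frac{|\lambda|-\rho}{|\lambda|+\rho}\Big)^\nu\ge4^\nu .
\]
The matrix is strictly diagonally dominant, so it has rank $4^\nu+1$. This contradicts Lemma \ref{lem:det}.

Each transcript is therefore compatible with at most $4^\nu$ values of each $s_\lambda$. As in Theorem \ref{thm:lower}, the mean transcript length is at least
\[
\sum_\lambda\Big(m\log_2\frac1\varepsilon-\frac{2m\nu}p\log_2\theta-2\nu\Big)
\ge\frac d6\log_2\frac\kappa{14}-3\nu\log_2\theta\sum_\lambda p ,
\]
where we used $m\le p^2$ and $\theta\ge4$. Since $\sum_\lambda p\le n/2$, the theorem follows. \qed

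\end{document}
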